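\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Permuting in place in $O(N(\log\log N)^2)$ average time\\ with a constant number of words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $N$ items is to be rearranged according to a permutation that can be evaluated in unit time but cannot be modified.
With a constant number of extra words, the standard method takes time $\Theta(N\log N)$ on average over all $N!$ permutations, and Knuth conjectured in 1971 that no method does better.
We disprove the conjecture for the unit-cost RAM with words of $\Theta(\log N)$ bits.
A deterministic cycle leader algorithm runs in average time $O(N(\log\log N)^2)$ with $O(1)$ words, and in average time $O(N)$ with $O((\log\log N)^2)$ words.
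If the inverse permutation can also be evaluated, the same bounds hold for permuting in two rounds of swaps.

We also prove a lower bound for algorithms that move the items without inspecting them.
With $O(1)$ words, average time $\Omega(N\log\log N)$ is needed to find cycle leaders, to permute with at most $N^{1-\varepsilon}$ moves above the minimum, or to permute in two rounds of swaps.
\end{abstract}

\noindent
\textbf{keywords: }In situ permutation, cycle leader, involution, average-case analysis, time--space tradeoff.

\section{Introduction}

Let $A[1],\ldots,A[N]$ be an array and let $\pi$ be a permutation of its positions, given as a subroutine.
To \emph{apply} $\pi$ is to put into each $A[x]$ the item that started in $A[\pi(x)]$.
This takes linear time if one mark bit per position is available.
For some structured permutations, such as perfect shuffles, linear time is possible without the marks \cite{EFS}.
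Yang, Ellis, Mamakani and Ruskey \cite{YEMR} perform shuffles in two rounds of swaps, by writing them as products of two involutions, and they ask for which other permutations the involutions can be computed efficiently.
Here we study how quickly a permutation with no special structure can be applied, by involutions or otherwise, using a constant number of extra words.

Call the smallest position on a cycle of $\pi$ its \emph{leader}.
A cycle is easily rotated once its leader is known, so the difficulty lies in finding the leaders.
To \emph{test} a position $x$, one computes $\pi(x),\pi^2(x),\ldots$ until a value at most $x$ appears.
That value is $x$ exactly when $x$ is a leader.
The \emph{plain method} tests every position.
Knuth \cite{Knuth} used this method as the first example in his 1971 address on the analysis of algorithms.
He showed that its average time is $\Theta(N\log N)$, and he conjectured that every algorithm for the problem with bounded auxiliary memory needs on the order of $N\log N$ steps on average.

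Rules for abandoning tests early have been studied by Keller \cite{Keller} and by Panholzer, Prodinger and Riedel \cite{PPR}.
Fich, Munro and Poblete \cite{FMP} obtained time $O(N\log N)$ in the worst case, using $O(\log N)$ words, or $O(1)$ words if $\pi^{-1}$ can be evaluated too.
Dudek, Gawrychowski and Pokorski \cite{DGP} obtained worst-case time $O(N^{1+\varepsilon})$ with $O(1)$ words and no inverse.
We know of no earlier algorithm with $O(1)$ words whose average time is $o(N\log N)$ on arbitrary items.

Our algorithm is the plain method with most of the tests omitted.
It keeps a short algebraic summary of the positions that have not yet been visited.
Summaries of this kind are familiar from set reconciliation \cite{MTZ} and from the problem of identifying missing items \cite{EG}.
Keeping one at each of a geometric sequence of scales is the usual way to sample from a set that undergoes deletions \cite{JST}.
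In those applications a summary recovers whole elements and so occupies at least a word, which would allow us only a constant number of scales at a time.
The observation behind this paper is that $O(\log\log N)$ bits of each leader are enough, because the tests can supply the remaining bits in linear total time.
Nearly $\log N$ scales then fit into a single word.

Section 2 collects three facts about random permutations.
In Section 3 we find all the leaders with $O(s)$ words in average time $O(N(\log\log N)^2/s)$, for any $s$ from $1$ to about $(\log\log N)^2$.
The algorithm is deterministic and always correct, but its worst case is quadratic.
Given the inverse, it also generates the two rounds of swaps.
Given a read-only random permutation, its average bound becomes an expected bound for every $\pi$.
In Section 4 we use the method of Borodin and Cook \cite{BC} to prove a lower bound of $\Omega(N+N\log\log N/s)$ for three tasks: finding leaders, permuting with nearly the minimum number of moves, and permuting in two rounds of swaps.
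For these tasks the algorithm is therefore within a factor $O(\log\log N)$ of optimal.

We work in the usual unit-cost model, and we read Knuth's conjecture in that model.
A word has $\Theta(\log N)$ bits.
Arithmetic, shifts and comparisons on words take constant time, as does an evaluation of $\pi$.
A \emph{move} copies an item from one cell to another in constant time, and a spare cell is provided.
Items are never inspected, so the array cannot serve as working memory.
We write $\lg$ for $\log_2$ and assume that $N\ge 16$.

\section{Random permutations}

Unless stated otherwise, probabilities and expectations refer to a uniformly random permutation $\pi$ of $\{1,\ldots,N\}$.

For $0\le x\le N$, let $U_x$ be the set of positions whose cycles avoid $\{1,\ldots,x\}$.
If $x$ is a leader then $x\in U_{x-1}$, and $U_x$ is obtained from $U_{x-1}$ by removing the cycle of $x$.
Otherwise $U_x=U_{x-1}$.
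Let $T_x$ be the least $t\ge1$ with $\pi^t(x)\le x$.
This is the number of evaluations made in testing $x$.

\begin{lemma}\label{lem:lists}
Let $1\le x\le N$.
\begin{enumerate}
\item[(a)] $\E[T_x\mid U_x]\le N/x$.
\item[(b)] If $Y$ is a fixed set of $u$ positions greater than $x$, then for every integer $j\ge1$,
\[
\Pr\bigl[\,|Y\cap U_x|\ge j\,\bigr]\le\left(\frac{u}{u+x}\right)^{j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le i\le x$, follow $\pi$ from $i$ to the next position $\tau(i)$ that is at most $x$, and let $L_i$ list the positions passed strictly in between.
Let $L_0$ list the values $\pi(y)$ for $y\in U_x$, in increasing order of $y$.
Thus $L_0$ is an ordering of $U_x$.
The map $\pi\mapsto(\tau,L_0,L_1,\ldots,L_x)$ is a bijection onto the tuples in which $\tau$ is a permutation of $\{1,\ldots,x\}$ and the $L_i$ are possibly empty lists that partition $\{x+1,\ldots,N\}$.

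Given $U_x$, the lists $L_1,\ldots,L_x$ therefore have the same distribution, and their lengths add up to $N-x-|U_x|$.
Since $T_x=|L_x|+1$, we get $\E[T_x\mid U_x]=(N-|U_x|)/x$, which proves (a).

For (b), write out $L_0,L_1,\ldots,L_x$ with a bar between consecutive lists, and erase the positions outside $Y$.
The result is a uniformly random arrangement of $x$ bars and the $u$ members of $Y$.
We have $|Y\cap U_x|\ge j$ exactly when it begins with $j$ members of $Y$.
This is impossible if $j>u$, and otherwise has probability
\[
\prod_{i=0}^{j-1}\frac{u-i}{u+x-i}\le\left(\frac{u}{u+x}\right)^{j}.\qedhere
\]
\end{proof}

The other two lemmas are needed only for the lower bound.
A \emph{query} is an evaluation of $\pi$ or of $\pi^{-1}$.
Each query reveals one arc $y\to\pi(y)$, and a cycle is \emph{exposed} once all its arcs have been revealed.

\begin{lemma}\label{lem:expose}
A deterministic procedure that makes at most $N/2$ adaptive queries exposes $K$ or more cycles with probability at most $1/K!$.
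\end{lemma}

\begin{proof}
The revealed arcs form disjoint paths and cycles, where an untouched position counts as a path.
Suppose that $t<N/2$ arcs are known and that an unknown value $\pi(y)$ is requested.
The answer is uniform among the $N-t$ positions with no known predecessor.
It closes a cycle only if it is the start of the path that ends at $y$.
Queries to $\pi^{-1}$ are symmetric, and a query for a known arc closes nothing.
So each query closes at most one cycle, and does so with probability at most $2/N$ whatever the earlier answers were.
Summing over the choices of $K$ queries bounds the probability by $\binom{\lfloor N/2\rfloor}{K}(2/N)^K\le 1/K!$.
\end{proof}

Fix $0<\varepsilon<1$, and put $L=\lfloor N^{\varepsilon/2}\rfloor$ and $m=\lceil(\varepsilon/4)\ln N\rceil$.
Call a cycle \emph{solitary} if its length is between $2$ and $L$ and no other cycle has the same length.
Call $\pi$ \emph{typical} if it has at most $N^{1-\varepsilon}$ cycles and at least $m$ of them are solitary.

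\begin{lemma}\label{lem:typical}
A permutation is typical with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $C_\ell$ be the number of cycles of length $\ell$.
We use the classical moments $\E[C_\ell]=1/\ell$, $\E[C_\ell(C_\ell-1)]=1/\ell^2$ for $2\ell\le N$, and $\E[C_jC_\ell]=1/(j\ell)$ for $j\ne\ell$ and $j+\ell\le N$.
The expected number of cycles is at most $1+\ln N$, so Markov's inequality gives the first condition.

The sum $C_2+\cdots+C_L$ has mean and variance both equal to $\mu=\sum_{\ell=2}^{L}1/\ell\sim(\varepsilon/2)\ln N$.
By Chebyshev's inequality it exceeds $3\mu/4$ with probability $1-o(1)$.
At most $\sum_{\ell=2}^L C_\ell(C_\ell-1)$ of the cycles that it counts fail to be solitary.
This last sum has mean less than $1$, so it is below $\mu/8$ with probability $1-o(1)$.
Finally, $5\mu/8\ge m$ for large $N$.
\end{proof}

\section{Computing cycle leaders}

Divide the positions into the \emph{blocks}
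\[
I_d=\{x: N/2^{d+1}<x\le N/2^d\},\qquad 0\le d\le\lfloor\lg N\rfloor,
\]
and let $d(x)$ be the index of the block that contains $x$.
It can be found in time $O(d(x)+1)$ by repeatedly doubling $x$.
Every member of the block of $x$ is less than $2x$.
Taking $x$ to be the least member of $I_d$, we see that
\begin{equation}\label{eq:harmonic}
\sum_{y\in I_d}\frac1y\le1 .
\end{equation}

Let $\lambda=\lceil\lg\lg N\rceil$, let $k_d=\min(d,\lambda)$, and let $q$ be the least prime that is at least $6\lceil\lg N\rceil$.
By Bertrand's postulate $q=O(\log N)$, so a residue modulo $q$ occupies $O(\lambda)$ bits.
The \emph{summary} of a set $Z\subseteq I_d$ consists of $n=|Z|\bmod q$ and the residues $f_1,\ldots,f_{k_d}$ defined by
\[
\prod_{y\in Z}(1-yz)\equiv f_0+f_1z+\cdots+f_{k_d}z^{k_d}\pmod{q,\ z^{k_d+1}},
\]
where $f_0=1$.
It occupies $O(\lambda^2)$ bits.

To insert $y$ we increase $n$ by one and set $f_i:=f_i-yf_{i-1}$ for $i=k_d,\ldots,1$.
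To delete $y$ we decrease $n$ by one and set $f_i:=f_i+yf_{i-1}$ for $i=1,\ldots,k_d$.
All of this is done modulo $q$.
We say that the summary \emph{admits} a position $x$ if $n>k_d$, or if $n\le k_d$ and
\[
f_0x^n+f_1x^{n-1}+\cdots+f_n\equiv0\pmod q.
\]
An insertion, a deletion or a check for admission takes time $O(k_d+1)=O(d+1)$.

\begin{lemma}\label{lem:summary}
Let $Z\subseteq I_d$ with $|Z|<q$.
The summary of $Z$ admits $x$ if and only if $|Z|>k_d$ or $x\equiv y\pmod q$ for some $y\in Z$.
In particular, it admits every member of $Z$.
\end{lemma}

\begin{proof}
Here $n=|Z|$.
If $n\le k_d$ then no coefficient of the product has been discarded.
Hence $\sum_{i=0}^n f_ix^{n-i}\equiv\prod_{y\in Z}(x-y)$, and the claim follows because $q$ is prime.
\end{proof}

As a small illustration, take the block $\{16,\ldots,31\}$ with $k_d=2$ and modulus $7$.
The summary of $\{17,26\}$ is $n=2$, $f_1=6$, $f_2=1$.
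It does not determine the set, but it admits only $17$, $19$, $24$, $26$ and $31$.

Fix an integer $s$ with $1\le s\le\lambda^2$.
Take the blocks in increasing order of their positions and group them into \emph{phases} of
\[
W=\bigl\lceil s(\lfloor\lg N\rfloor+1)/\lambda^2\bigr\rceil
\]
consecutive blocks, the last phase possibly being shorter.
There are at most $\lceil\lambda^2/s\rceil$ phases.
We store summaries only for the blocks of the current phase.
They occupy $O(W\lambda^2)=O(s\log N)$ bits.
We pack their residues into $O(s)$ words, in fields of equal width, so that each can be read or written in constant time.

In the following procedure, \textsc{Insert}$(y)$ and \textsc{Delete}$(y)$ act on the summary for the block of $y$, except that \textsc{Delete}$(y)$ returns at once if $y>b$.

\begin{tabbing}
xxx \= xxx \= xxx \= xxx \= xxx \= xxx \kill
\textsc{Leaders} \\
1 \> $\mathit{total}:=0$ \\
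2 \> \textbf{for} each phase, consisting of the positions $a+1,\ldots,b$, \textbf{do} \\
3 \> \> give each block of the phase the summary of the empty set \\
4 \> \> \textbf{for} $y:=a+1$ \textbf{to} $b$ \textbf{do} \textsc{Insert}$(y)$ \\
5 \> \> \textbf{for} $x:=1$ \textbf{to} $a$ \textbf{do} \\
6 \> \> \> $y:=\pi(x)$; \textbf{while} $y>a$ \textbf{do} \{\textsc{Delete}$(y)$; $y:=\pi(y)$\} \\
7 \> \> \textbf{for} $x:=a+1$ \textbf{to} $b$ \textbf{do} \\
8 \> \> \> \textbf{if} the summary for $I_{d(x)}$ admits $x$ \textbf{then} \\
9 \> \> \> \> $y:=\pi(x)$; \textbf{while} $y>x$ \textbf{do} $y:=\pi(y)$ \\
10 \> \> \> \> \textbf{if} $y=x$ \textbf{then} \\
11 \> \> \> \> \> report $x$ \\
12 \> \> \> \> \> \textbf{for} each $y$ on the cycle of $x$ \textbf{do} \{\textsc{Delete}$(y)$; $\mathit{total}:=\mathit{total}+1$\}
\end{tabbing}

Lines 9 and 10 are the ordinary test, so every reported position is a leader and none is reported twice.
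Consequently all the leaders have been reported if and only if $\mathit{total}=N$ at the end.
A leader might be missed, because sizes are kept only modulo $q$.
Call $\pi$ \emph{crowded} if $|U_{x-1}\cap I_{d(x)}|\ge q$ for some $x$.

\begin{lemma}\label{lem:invariant}
A permutation is crowded with probability at most $N^{-2}$.
If $\pi$ is not crowded, then for every $x$ the summary consulted in line 8 is that of $U_{x-1}\cap I_{d(x)}$, and every leader is reported.
\end{lemma}

\begin{proof}
The block of $1$ has only one member.
For $x\ge2$, the set $U_{x-1}\cap I_{d(x)}$ lies in $\{x,\ldots,2x-1\}$.
By Lemma \ref{lem:lists}(b), with $x-1$ in place of $x$, it has $q$ or more members with probability at most
\[
\left(\frac{x}{2x-1}\right)^q\le(2/3)^q\le2^{-q/2}\le N^{-3}.
\]
Summing over $x$ proves the first assertion.

Now suppose that $\pi$ is not crowded, and consider one phase.
The positions $1,\ldots,a$ cut the cycles that contain them into disjoint segments, and lines 5 and 6 traverse each segment once.
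These lines therefore delete exactly the positions of the phase that lie outside $U_a$.
We claim that, when $x$ reaches line 8, each block $I_d$ of the phase holds the summary of $U_{x-1}\cap I_d$.
We have just shown this for $x=a+1$.
Assume it for $x$.
If $x$ is not a leader, nothing is deleted and $U_x=U_{x-1}$.
If $x$ is a leader, then $x\in U_{x-1}\cap I_{d(x)}$, so $x$ is admitted by Lemma \ref{lem:summary}.
It is then reported and its cycle is deleted, which leaves the summaries of the sets $U_x\cap I_d$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le s\le\lceil\lg\lg N\rceil^2$ be an integer.
There is a deterministic algorithm that uses $O(s)$ words, evaluates $\pi$ only in the forward direction, and reports the leader of every cycle of every permutation $\pi$.
Its running time, averaged over all $N!$ permutations, is $O(N(\log\log N)^2/s)$.
\end{theorem}

\begin{proof}
Run \textsc{Leaders} once with its reports suppressed.
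If it ends with $\mathit{total}=N$, run it again and make the reports.
Otherwise use the plain method.
This is always correct and uses $O(s)$ words.
It never takes more than $O(N^2)$ time, so crowded permutations contribute $O(1)$ to the average.
On the other permutations the plain method is not called, and it suffices to bound the time of \textsc{Leaders} on them.

Lines 5 and 6 make at most $N$ evaluations per phase, hence $O(N\lambda^2/s)$ in all.
A position is inserted, deleted or checked for admission only during its own phase, and at most once each.
The total time for these operations is
\[
O\Bigl(\sum_{d\ge0}(d+1)N/2^d\Bigr)=O(N).
\]
For the positions $x$ that are leaders, lines 9 and 12 make at most $2N$ evaluations altogether.

It remains to count the evaluations spent on testing positions that are not leaders.
Let $x\in I_d$, and put
\[
Y=\{y\in I_d:y>x\},\qquad Y'=\{y\in Y:y\equiv x\!\!\pmod q\}.
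\]
Let $B_x$ be the event that $|Y\cap U_x|>k_d$ or $Y'\cap U_x\ne\emptyset$.
Since $|Y|\le x$ and $|Y'|\le x/q$, Lemma \ref{lem:lists}(b) gives
\[
\Pr[B_x]\le2^{-k_d-1}+1/q.
\]
If $x$ is not a leader, then $U_{x-1}\cap I_d=Y\cap U_x$.
By Lemmas \ref{lem:summary} and \ref{lem:invariant}, such an $x$ is tested on an uncrowded permutation only if $B_x$ occurs.
The evaluations in question therefore number at most $\sum_xT_x\mathbf 1_{B_x}$.

The event $B_x$ is determined by $U_x$, so Lemma \ref{lem:lists}(a) gives $\E[T_x\mathbf 1_{B_x}]\le(N/x)\Pr[B_x]$.
Using (\ref{eq:harmonic}) and $2^{-k_d}\le2^{-d}+1/\lg N$, we obtain
\[
\E\Bigl[\sum_xT_x\mathbf 1_{B_x}\Bigr]
\le N\sum_{d=0}^{\lfloor\lg N\rfloor}\left(2^{-d-1}+\frac1{2\lg N}+\frac1{6\lg N}\right)\le2N.
\]
The average time is thus $O(N\lambda^2/s+N)=O(N\lambda^2/s)$.
\end{proof}

\subsection{Moving the items}

The case $s=1$ of the next statement disproves Knuth's conjecture.
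The case $s=\lambda^2$ gives linear average time.

\begin{corollary}\label{cor:apply}
Within the space and average time of Theorem \ref{thm:upper}, one can apply $\pi$ with the minimum possible number of moves.
If $\pi^{-1}$ can also be evaluated in constant time, one can instead apply $\pi$ in two rounds of disjoint swaps, generated sequentially, within the same bounds.
\end{corollary}

\begin{proof}
Let $x$ be the leader of a cycle of length $\ell\ge2$, and write $x_i=\pi^i(x)$, with subscripts taken modulo $\ell$.
Save $A[x_0]$, set $A[x_i]:=A[x_{i+1}]$ for $i=0,\ldots,\ell-2$, and put the saved item in $A[x_{\ell-1}]$.
This takes $\ell+1$ moves.
No method uses fewer on the items of this cycle: each of them must be moved, and the first to be displaced must be copied to a cell outside the cycle and later brought back.

For two rounds we use the factorization of a cycle into two reflections, as in \cite[Theorem 2.1]{YEMR}.
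The first round swaps $x_i$ with $x_{-i}$, and the second swaps $x_i$ with $x_{-1-i}$.
Afterwards $A[x_i]$ holds the item that started in $A[x_{i+1}]$.
For each round we enumerate the leaders afresh, and on each cycle we generate the swaps with two pointers that travel in opposite directions.
\end{proof}

If random data may be read free of charge, the average bound extends to every input.

\begin{corollary}\label{cor:every}
Suppose that a uniformly random read-only permutation $\rho$ can be evaluated in constant time and is not counted as working space.
Then, for $s$ as in Theorem \ref{thm:upper}, every fixed permutation $\pi$ can be applied with $O(s)$ words in expected time $O(N(\log\log N)^2/s)$.
\end{corollary}

\begin{proof}
Applying $\pi\rho$ and then $\rho^{-1}$ has the effect of applying $\pi$.
Each of $\pi\rho$ and $\rho$ is uniformly distributed, so Theorem \ref{thm:upper} finds its leaders in the stated expected time.
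To apply $\rho^{-1}$ on a cycle of $\rho$ with leader $x$ and length $\ell$, swap $A[x]$ with $A[\rho^i(x)]$ for $i=1,\ldots,\ell-1$ in turn.
\end{proof}

\section{A lower bound for cycle leaders and for pairs of involutions}

In this section an algorithm is deterministic, may query both $\pi$ and $\pi^{-1}$, and may read any tables that do not depend on $\pi$.
It \emph{uses $S$ bits} if its writable memory, including the program counter but excluding the items, has at most $2^S$ states.
Since the items are not inspected, the current state and $\pi$ determine the rest of the computation.
We assume nothing else about its instructions.

The idea is that a random permutation has $\Omega(\log N)$ short cycles, while $N/4$ consecutive queries can find only $O(S/\log S)$ of them, whatever is in memory when they begin.
We keep $\varepsilon$, $L$ and $m$ as in Section 2, and we first consider algorithms that write positions to a write-only output.
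Say that such an algorithm \emph{succeeds} on $\pi$ if it halts after writing at most $M=12N^{1-\varepsilon}$ positions, including at least one on every solitary cycle.

\begin{lemma}\label{lem:lower}
There is a constant $c_0=c_0(\varepsilon)>0$ such that an algorithm using $S\ge\lg N$ bits succeeds with fewer than
\[
c_0N\left(1+\frac{\lg N\,\lg S}{S}\right)
\]
queries on only an $o(1)$ fraction of all permutations.
\end{lemma}

\begin{proof}
Let $h=\lfloor N/4\rfloor$.
For each state $v$, define a procedure $P_v$ as follows.
It simulates the algorithm from $v$ until $h$ queries have been answered.
The simulation ends earlier if the algorithm halts, is about to exceed $M$ outputs, or enters a loop without queries or outputs.
Then $P_v$ follows $\pi$ for $L$ steps from each position written during the simulation.
It makes at most $h+ML$ queries, which is at most $N/2$ for large $N$.

Let $K$ be the least integer with $K!\ge2^{2S}$, so that $K=O(S/\lg S)$.
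The following three statements hold together with probability $1-o(1)$.
\begin{itemize}
\item The permutation $\pi$ is typical. This is Lemma \ref{lem:typical}.
\item Every $P_v$ exposes fewer than $K$ cycles. By Lemma \ref{lem:expose}, this fails with probability at most $2^S/K!\le1/N$.
\item For the initial state $v_0$, the procedure $P_{v_0}$ exposes fewer than $m$ cycles. This fails with probability at most $1/m!$.
\end{itemize}

Suppose that they hold and that the algorithm succeeds on $\pi$.
Cut its run after every $h$th query, obtaining $r$ stages.
If a stage begins in state $v$, then $P_v$ replays that stage and exposes every solitary cycle on which the stage writes a position.
There are at least $m$ solitary cycles, and a position is written on each.
The second statement therefore gives $r\ge m/K$, and the third gives $r\ge2$.
The number of queries is at least
\[
(r-1)h\ge\frac{rh}{2}\ge\frac h2\left(1+\frac{m}{2K}\right),
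\]
which has the required order.
\end{proof}

An algorithm that rearranges the array need not announce any leaders.
For the last two tasks below, however, suitable positions can be read off from its moves or swaps.

\begin{theorem}\label{thm:lower}
For each $0<\varepsilon<1$ there is a constant $c>0$ with the following property.
Consider a deterministic algorithm that uses $S\ge\lg N$ bits and does not inspect the items, and fix one of these tasks:
\begin{enumerate}
\item[(a)] report exactly one position on each cycle of $\pi$;
\item[(b)] apply $\pi$ with at most $N^{1-\varepsilon}$ moves more than the minimum;
\item[(c)] apply $\pi$ in two rounds of disjoint swaps, generated sequentially.
\end{enumerate}
The algorithm completes the task within time $cN(1+\lg N\lg S/S)$ on only an $o(1)$ fraction of all permutations.
\end{theorem}

\begin{proof}
In each case we build an algorithm that succeeds on every typical $\pi$ for which the task is completed.
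It uses $O(\log N)$ further bits, hence $O(S)$ bits in all, and it makes $O(1)$ queries for each step of the original.
The theorem then follows from Lemmas \ref{lem:typical} and \ref{lem:lower}.
For task (a) the original algorithm will do.

For task (b), call a move \emph{direct} if it copies $A[\pi(x)]$ to $A[x]$ for some $x\ne\pi(x)$.
One query decides whether a move is direct.
For each move that is not direct, write the array positions that it involves.
Consider the first move that involves a given cycle of length at least $2$.
If it were direct, it would overwrite the only copy of an item.
So a position is written on every such cycle.

To count the outputs, let $t$ be the number of moves, let $p$ be the number of items that must change cells, and let $p_1$ of these items be carried by exactly one move.
Those $p_1$ moves are direct, and $t\ge p_1+2(p-p_1)$.
Hence at most $t-p_1\le2(t-p)$ moves are not direct.
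By the proof of Corollary \ref{cor:apply}, the minimum number of moves exceeds $p$ by at most the number of cycles.
For typical $\pi$ we therefore have $t-p\le2N^{1-\varepsilon}$, and at most $8N^{1-\varepsilon}\le M$ positions are written.

For task (c), write $x$ whenever the algorithm swaps distinct positions $x$ and $y$ that are \emph{neighbours}, meaning that $y=\pi(x)$ or $x=\pi(y)$.
One position is written for each such swap.
The two rounds are involutions $\sigma_1$ and $\sigma_2$ with $\pi=\sigma_1\sigma_2$, so $\sigma_j\pi\sigma_j=\pi^{-1}$ for $j=1,2$.
Thus $\sigma_j$ maps each cycle onto a cycle of the same length, reversing its direction.

Consider a cycle $x_0,\ldots,x_{\ell-1}$, where $x_{i+1}=\pi(x_i)$.
If $\sigma_j$ maps it to a different cycle, then $\sigma_j$ swaps no neighbours on it.
Otherwise $\sigma_j(x_i)=x_{e_j-i}$ for some integer $e_j$, and $\sigma_j$ exchanges $x_i$ with $x_{i+1}$ exactly when
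\[
2i+1\equiv e_j\pmod\ell.
\]
This congruence has at most two solutions.
So at most four positions are written per cycle, and at most $M$ in all when $\pi$ is typical.
A solitary cycle is preserved by both involutions.
On it, $\pi=\sigma_1\sigma_2$ forces $e_1\equiv e_2+1\pmod\ell$, so we may take $e_1=e_2+1$.
One of these two integers is odd, and the corresponding congruence has a solution.
Since $\ell\ge2$, that solution is a swap of neighbours, and a position on the cycle is written.
\end{proof}

\begin{corollary}\label{cor:lower}
An algorithm as in Theorem \ref{thm:lower} that uses $O(s)$ words and completes one of the three tasks on every permutation has average running time $\Omega(N+N\log\log N/s)$.
In particular, linear average time requires $\Omega(\log\log N)$ words.
\end{corollary}

\begin{proof}
Take $S=\Theta(s\log N)$ with $S\ge\lg N$, and note that $\lg S\ge\lg\lg N$.
\end{proof}

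\section{Final Remarks}

With $O(1)$ words, the average cost of finding cycle leaders lies between $\Omega(N\log\log N)$ and $O(N(\log\log N)^2)$.
We have not closed this gap.
In the algorithm, one factor $\log\log N$ pays for the length of a residue and the other for the number of residues in a summary.
Only the first has a counterpart in the lower bound.

Theorem \ref{thm:lower} does not cover algorithms that make many surplus moves and use more than two rounds.
Can such an algorithm reach linear average time with $O(1)$ words?
Finally, can the random permutation in Corollary \ref{cor:every} be replaced by an explicit one that is described by $O(\log N)$ random bits?
That would give expected time $o(N\log N)$ for every permutation, with $O(1)$ words and no table.

\end{document}
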